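\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Perturbation resilience of extragradient-type methods for continuous monotone mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
This paper deals with the extragradient and subgradient extragradient methods with Armijo-like step sizes for monotone variational inequalities in real Hilbert spaces. Dong, Gibali, Jiang and Tang proved that both methods converge weakly under summable perturbations if the mapping is Lipschitz continuous. We assume only continuity, and we admit a larger class of perturbations, which need not be summable. We prove that the iterates converge strongly to a solution if the step sizes are summable, and that their weighted averages converge weakly to a solution otherwise. The iterates themselves converge weakly if the mapping is a gradient or is uniformly continuous on bounded sets. An anchoring perturbation tied to the step sizes makes them converge strongly for every continuous monotone mapping. For Lipschitz mappings the rate $O(1/t)$ is preserved. Two examples show that the results are sharp. The summability exponents imposed on the errors cannot be improved, and there is a $C^\infty$ monotone mapping for which no weak cluster point of the unperturbed iterates is a solution.

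\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$ and let $F:\HH\to\HH$. The variational inequality (VI) problem asks for a point $x^*\in C$ with
\begin{equation}\label{VI}
\ip{F(x^*)}{x-x^*}\ge0\quad\text{for all }x\in C.
\end{equation}
We denote its solution set by $S$. For monotone $F$, a basic tool is the \textit{extragradient method} of Korpelevich \cite{Kor} and Antipin \cite{Ant},
\begin{equation}\label{EG}
y^k=P_C(x^k-\gamma_kF(x^k)),\qquad x^{k+1}=P_C(x^k-\gamma_kF(y^k)).
\end{equation}
Following Khobotov \cite{Kho}, one fixes $\sigma>0$ and $\rho,\mu\in(0,1)$, and takes for $\gamma_k$ the first of the numbers $\sigma,\sigma\rho,\sigma\rho^2,\dots$ such that
\begin{equation}\label{LS0}
\gamma_k\|F(x^k)-F(y^k)\|\le\mu\|x^k-y^k\|.
\end{equation}
The \textit{subgradient extragradient method} of Censor, Gibali and Reich \cite{CGR} uses a half-space containing $C$ in the second projection.

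Dong, Gibali, Jiang and Tang \cite{DGJT} inserted errors $e_1^k$ and $e_2^k$ into the two projections. Their main theorem states that the iterates still converge weakly to a solution if $F$ is monotone and Lipschitz continuous and $\sum_k(\|e_1^k\|+\|e_2^k\|)<\infty$. They also obtained the ergodic rate $O(1/t)$ and the bounded perturbation resilience of both methods.

The rule (\ref{LS0}) makes sense for every continuous mapping. In finite dimensions continuity is known to suffice for extragradient methods with line search; see \cite{IS,DL}. In infinite dimensions, the convergence theorems for such methods that we know of need some form of uniform continuity. This applies to the weak convergence results of Tseng \cite{Tse}, Iusem and Nasri \cite{IN} and Denisov et al.\ \cite{DSC}, and to strong convergence results such as that of Shehu et al.\ \cite{SLD}. Line searches for other splitting schemes with continuous mappings are studied in \cite{JE,MR}. Nonsummable errors have been treated by Zaslavski \cite{Zas} and by Le et al.\ \cite{LMT}, who obtain approximate solutions.

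We strengthen the theorem of \cite{DGJT} as follows. The mapping $F$ is only assumed to be monotone and continuous, so it may be unbounded on bounded sets. The errors are only assumed to satisfy
\begin{equation}\label{class}
e_2^k=b^k+s^k-s^{k+1},\qquad \sum_k\big(\|e_1^k\|^2+\|b^k\|+\|s^k\|^2\big)<\infty .
\end{equation}
\begin{itemize}
\item If $\sum_k\gamma_k<\infty$, the iterates converge strongly to a solution. Otherwise their weighted averages converge weakly to a solution. The iterates converge weakly if $F$ is a gradient or is uniformly continuous on bounded sets (Theorem \ref{main}).
\item With an additional perturbation towards a fixed anchor, computed from the step sizes, the iterates converge strongly to a solution for every continuous monotone $F$ (Theorem \ref{anchor}).
\item None of the three summability requirements in (\ref{class}) can be relaxed, even for a Lipschitz gradient in the plane (Theorem \ref{ex1}).
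\item Without averaging or anchoring, uniform continuity cannot be dropped. The exact method (\ref{EG})--(\ref{LS0}) can diverge for a $C^\infty$ monotone mapping (Theorem \ref{ex2}).
\end{itemize}

Several ideas in the proofs are borrowed. The view of (\ref{EG}) as an inexact proximal step comes from \cite{SS,Nem,MS}. The transfer of convergence from one iteration to a nearby one is the method of almost-orbits; see \cite[Section 8]{PS} and \cite{CP}. Errors in the first projection are known to enter quadratically in the analysis of stochastic mirror-prox \cite{JNT}. Shifting the iterate by an accumulated error is a device used for error feedback \cite{KRSJ}.

The plan is the following. Section \ref{sec:pre} collects the tools. Section \ref{sec:eg} contains the convergence theorem and the rate for the perturbed extragradient method. Section \ref{sec:bpr} treats bounded perturbation resilience and anchoring, and Section \ref{sec:seg} carries the results over to the subgradient extragradient method. The two examples are in Section \ref{sec:ex}, with one computation deferred to the Appendix.

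\section{Preliminaries}\label{sec:pre}

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $P_D(x)$ is characterized among the points of $D$ by
\begin{equation}\label{proj}
\ip{x-P_D(x)}{u-P_D(x)}\le0\quad\text{for all }u\in D.
\end{equation}

In this section $F$ is monotone and continuous on $C$, and $S\ne\emptyset$. Let $N_C$ be the normal cone operator of $C$. The operator $A=F+N_C$, with domain $C$, is maximal monotone and $S=A^{-1}(0)$ \cite[Theorem 3]{Roc}. Hence $S$ is closed and convex, and the graph of $A$ is sequentially closed in the weak$\times$strong topology. Minty's lemma says that
\begin{equation}\label{minty}
S=\{x\in C\mid \ip{F(u)}{u-x}\ge0\text{ for all }u\in C\}.
\end{equation}
The resolvents $J_\gamma=(I+\gamma A)^{-1}$ satisfy, for every $x\in\HH$,
\begin{equation}\label{tikh}
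\|J_\gamma x-x\|\le\operatorname{dist}(x,S),\qquad J_\gamma x\to P_S(x)\quad(\gamma\to\infty).
\end{equation}
We also use Opial's lemma: if $\lim_k\|x^k-x^*\|$ exists for each $x^*\in S$ and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$. These facts can be found in \cite{BC}.

\begin{lemma}[Br\'ezis and Lions \cite{BL}; see also \cite{PS}]\label{ppa}
Let $\gamma_k>0$ and $u^{k+1}=J_{\gamma_k}u^k$.
\begin{itemize}
\item[(i)] The sequence $\|u^{k+1}-u^k\|/\gamma_k$ is nonincreasing. In particular, $\{u^k\}$ converges strongly if $\sum_k\gamma_k<\infty$.
\item[(ii)] The sequence $\{u^k\}$ converges weakly to a point of $S$ if $\sum_k\gamma_k^2=\infty$. It also does so if $\sum_k\gamma_k=\infty$ and $A$ is the subdifferential of a proper lower semicontinuous convex function.
\end{itemize}
\end{lemma}

Put $R_\gamma(x)=\|x-P_C(x-\gamma F(x))\|$ for $\gamma>0$. This residual vanishes exactly on $S$. The next property is well known (cf.\ \cite{GB}).

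\begin{lemma}\label{res}
If $x\in\HH$ and $0<\gamma\le\sigma$, then $R_\sigma(x)/\sigma\le R_\gamma(x)/\gamma$.
\end{lemma}

\textit{Proof.} Let $g_\gamma=x-P_C(x-\gamma F(x))$. Adding two instances of (\ref{proj}) gives $\ip{g_\sigma/\sigma-g_\gamma/\gamma}{g_\sigma-g_\gamma}\le0$. By the Cauchy--Schwarz inequality, $(R_\sigma/\sigma-R_\gamma/\gamma)(R_\sigma-R_\gamma)\le0$. If the claim failed, both factors would be positive. $\Box$

\begin{lemma}\label{seq}
Let $a_k,\beta_k,\beta_k',E_k$ be nonnegative numbers.
\begin{itemize}
\item[(i)] Suppose that $a_{k+1}^2\le(a_k+\beta_k)^2+E_k$ for $k\ge m$, where $\{\beta_k\}$ and $\{E_k\}$ are summable. Then $\lim_ka_k$ exists and
\[
\sup_{k\ge m}a_k\le a_m+\sum_{k\ge m}\beta_k+\Big(\sum_{k\ge m}E_k\Big)^{1/2}.
\]
\item[(ii)] Suppose that $a_{k+1}\le(1-\alpha_k)\big((a_k+\beta_k)^2+E_k\big)^{1/2}+\beta_k'$, where $\alpha_k\in(0,1)$ and $\sum_k\alpha_k=\infty$. If each of $\beta_k,\beta_k',E_k$ is the sum of a summable sequence and an $o(\alpha_k)$ sequence, then $a_k\to0$.
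\end{itemize}
\end{lemma}

\textit{Proof.} For $D,G,E\ge0$ we have $((D+\sqrt G)^2+E)^{1/2}\le D+\sqrt{G+E}$. The bound in (i) follows by induction. Applying it with arbitrarily large starting indices gives $\limsup a_k\le\liminf a_k$.

In (ii), the same inequality gives $a_k\le D_k+\sqrt{G_k}$, where $D_0=a_0$, $G_0=0$ and
\[
D_{k+1}=(1-\alpha_k)D_k+\beta_k+\beta_k',\qquad G_{k+1}=(1-\alpha_k)G_k+E_k .
\]
By \cite[Lemma 2.5]{Xu}, a nonnegative sequence obeying such a recursion tends to zero when $\sum_k\alpha_k=\infty$ and the added term is $o(\alpha_k)$ plus a summable term. $\Box$

\section{The extragradient method with perturbations}\label{sec:eg}

Fix a closed convex set $\Theta\supseteq C$, which will contain all points where $F$ is evaluated. Our assumptions on the problem are these.

\begin{condition}\label{c1} The set $S$ is nonempty. \end{condition}
\begin{condition}\label{c2} $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in C$. \end{condition}
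\begin{condition}\label{c3} The restriction of $F$ to $\Theta$ is continuous. \end{condition}

The following scheme contains the outer perturbations $e_1^k,e_2^k$ of \cite{DGJT}, an inner perturbation $p^k$, and a tolerance $\delta_k\ge0$ in the search. All of them may depend on the earlier iterates.

\begin{algorithm}\label{alg}
\textbf{The perturbed extragradient method}

\textbf{Step 0}: Choose $x^0\in\HH$, $\sigma>0$ and $\rho,\mu\in(0,1)$, and put $k=0$.

\textbf{Step 1}: Form $w^k=x^k+p^k$, which is required to lie in $\Theta$, and let
\[
y^k(\gamma)=P_C(w^k-\gamma F(w^k)+e_1^k).
\]
Let $\gamma_k$ be the largest $\gamma\in\{\sigma,\sigma\rho,\sigma\rho^2,\dots\}$ with
\begin{equation}\label{LS}
\gamma\|F(w^k)-F(y^k(\gamma))\|\le\mu\|w^k-y^k(\gamma)\|+\delta_k,
\end{equation}
and put $y^k=y^k(\gamma_k)$.

\textbf{Step 2}: Compute
\begin{equation}\label{corr}
x^{k+1}=P_C(w^k-\gamma_kF(y^k)+e_2^k),
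\end{equation}
increase $k$ by one and go to \textbf{Step 1}.
\end{algorithm}

\begin{condition}\label{c4}
There are $b^k,s^k\in\HH$ with $p^k+e_2^k=b^k+s^k-s^{k+1}$ and
\[
\sum_{k=0}^\infty\big(\|b^k\|+\|s^k\|^2+\|e_1^k\|^2+\|p^k\|^2+\delta_k^2\big)<\infty .
\]
\end{condition}

This condition implies $\sum_k\|e_2^k\|^2<\infty$. The setting of \cite[Section 3]{DGJT} is covered by $\Theta=C$, $p^k=s^k=0$, $\delta_k=0$ and $b^k=e_2^k$. Condition \ref{c4} also allows, for instance, $e_1^k=v/(k+1)$ and $e_2^k=(-1)^kv/(k+1)^{2/3}$ for a fixed vector $v$; take $b^k=0$ and $s^k=\sum_{j\ge k}e_2^j$.

\subsection{Convergence analysis}

\begin{lemma}\label{wd}
Under Condition \ref{c3}, the search in Step 1 terminates if $\delta_k>0$, or if $e_1^k=0$, or if $F$ is locally Lipschitz on $\Theta$.
\end{lemma}

\textit{Proof.} As $\gamma\to0$, the left side of (\ref{LS}) tends to $0$ and the right side tends to $\mu\|w^k-y^k(0)\|+\delta_k$. So only the case $\delta_k=0$, $y^k(0)=w^k$ remains. Then $y^k(\gamma)\to w^k$, which settles the locally Lipschitz case. Let $e_1^k=0$. If $R_\sigma(w^k)=0$, then $\sigma$ is accepted. Otherwise Lemma \ref{res} gives $\|w^k-y^k(\gamma)\|/\gamma\ge R_\sigma(w^k)/\sigma>0$, while $F(y^k(\gamma))\to F(w^k)$. $\Box$

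\medskip
From now on we consider infinite runs of the algorithm, in which every search terminates. By Lemma \ref{wd}, the choice $\delta_k=\|e_1^k\|$ always ensures this. We write
\[
\Upsilon_t=\sum_{k=0}^t\gamma_k,\qquad y_t=\frac1{\Upsilon_t}\sum_{k=0}^t\gamma_ky^k .
\]
We call $F$ a \textit{gradient} if there is $f:C\to\mathbb R$ with $f(u)\ge f(x)+\ip{F(x)}{u-x}$ for all $x,u\in C$.

\begin{theorem}\label{main}
Let Conditions \ref{c1}--\ref{c3} and \ref{c4} hold, and let $\{x^k\}$ be generated by Algorithm \ref{alg}.
\begin{itemize}
\item[(a)] If $\sum_k\gamma_k<\infty$, then $\{x^k\}$ converges strongly to a solution of (\ref{VI}).
\item[(b)] If $\sum_k\gamma_k=\infty$, then $\{y_t\}$ converges weakly to a solution of (\ref{VI}).
\item[(c)] If $F$ is a gradient, or if $\sum_k\gamma_k^2=\infty$, then $\{x^k\}$ converges weakly to a solution of (\ref{VI}).
\item[(d)] If $F$ is uniformly continuous on bounded subsets of $\Theta$, then $\{x^k\}$ converges weakly to a solution of (\ref{VI}).
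\end{itemize}
\end{theorem}

Part (d) contains \cite[Theorem 3.7]{DGJT}, and its hypothesis is automatic when $\dim\HH<\infty$. The proof rests on two lemmas. Put
\begin{equation}\label{not}
\begin{gathered}
z^k=x^k+s^k,\qquad \hat z^k=w^k+e_2^k+s^{k+1},\qquad d^k=\hat z^k-z^{k+1},\\
r_k=\|w^k-y^k\|,\qquad q_k=\|x^{k+1}-y^k\|,\\
\theta_k=\delta_k+\|e_1^k\|+\|e_2^k\|+\|s^{k+1}\|,\qquad c=\frac{1-\mu}2,\qquad K=1+\frac2c .
\end{gathered}
\end{equation}
Under Condition \ref{c4} we have $\hat z^k=z^k+b^k$ and $\sum_k\theta_k^2<\infty$. The first lemma does not use that condition, and holds for any sequence $\{s^k\}$.

\begin{lemma}\label{step}
For all $u\in C$ and $k\ge0$,
\begin{align}
\ip{d^k}{y^k-u}&\ge\gamma_k\ip{F(y^k)}{y^k-u}-\tfrac14(r_k+\theta_k)^2,\label{key1}\\
\|z^{k+1}-u\|^2&\le\|\hat z^k-u\|^2-2\gamma_k\ip{F(y^k)}{y^k-u}-c(r_k^2+q_k^2)+K\theta_k^2.\label{key2}
\end{align}
\end{lemma}

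\textit{Proof.} Let $n^k=d^k-\gamma_kF(y^k)=w^k-\gamma_kF(y^k)+e_2^k-x^{k+1}$. By (\ref{proj}),
\begin{gather}
\ip{n^k}{u-x^{k+1}}\le0\quad\text{for all }u\in C,\label{P1}\\
\ip{w^k-\gamma_kF(w^k)+e_1^k-y^k}{x^{k+1}-y^k}\le0.\label{P2}
\end{gather}
Put $\varepsilon_k=\ip{n^k}{x^{k+1}-y^k}$. From (\ref{P1}),
\begin{equation}\label{eps1}
\ip{d^k}{y^k-u}\ge\gamma_k\ip{F(y^k)}{y^k-u}-\varepsilon_k .
\end{equation}
From (\ref{P2}) and (\ref{LS}),
\begin{equation}\label{eps2}
\begin{aligned}
\varepsilon_k&\le\ip{\gamma_k(F(w^k)-F(y^k))+e_2^k-e_1^k}{x^{k+1}-y^k}-q_k^2\\
&\le(\mu r_k+\theta_k-\|s^{k+1}\|)q_k-q_k^2 .
\end{aligned}
\end{equation}
The last expression is at most $(r_k+\theta_k)^2/4$, which proves (\ref{key1}). Next,
\[
\|\hat z^k-u\|^2-\|z^{k+1}-u\|^2=\|\hat z^k-y^k\|^2-\|z^{k+1}-y^k\|^2+2\ip{d^k}{y^k-u}.
\]
Here $\|\hat z^k-y^k\|^2\ge r_k^2-2r_k\theta_k$ and $\|z^{k+1}-y^k\|^2\le q_k^2+2q_k\|s^{k+1}\|+\theta_k^2$. By (\ref{eps1}) and (\ref{eps2}), the right side is therefore at least
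\[
2\gamma_k\ip{F(y^k)}{y^k-u}+r_k^2+q_k^2-2\mu r_kq_k-2\theta_k(r_k+q_k)-\theta_k^2 .
\]
Finally, $r_k^2+q_k^2-2\mu r_kq_k\ge2c(r_k^2+q_k^2)$ and $2\theta_k(r_k+q_k)\le c(r_k^2+q_k^2)+2\theta_k^2/c$. This gives (\ref{key2}). $\Box$

\medskip
The second lemma says that the iterates stay close, for all future times, to an exact proximal sequence with the same step sizes. No modulus of continuity of $F$ enters the estimate.

\begin{lemma}\label{shadow}
Let the assumptions of Theorem \ref{main} hold.
\begin{itemize}
\item[(i)] The limit $\lim_k\|z^k-x^*\|$ exists for each $x^*\in S$, and $\sum_k(r_k^2+q_k^2)<\infty$. The sequences $\{x^k\},\{z^k\},\{w^k\},\{y^k\}$ are bounded, and the difference of any two of them tends to $0$ strongly.
\item[(ii)] For $m\ge0$, let $u_m^m=z^m$ and $u_m^{k+1}=J_{\gamma_k}u_m^k$ for $k\ge m$. Then
\[
\chi_m:=\sup_{k\ge m}\|z^k-u_m^k\|\to0\quad(m\to\infty).
\]
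\item[(iii)] If for each $m$ the sequence $\{u_m^k\}_k$ converges weakly (strongly) to some $\bar u_m$, then $\{\bar u_m\}$ has a strong limit, and $\{x^k\}$ converges weakly (strongly) to it.
\end{itemize}
\end{lemma}

\textit{Proof.} (i) Let $a_k=\|z^k-x^*\|$. By (\ref{minty}) and (\ref{key2}),
\begin{equation}\label{fejer}
a_{k+1}^2\le(a_k+\|b^k\|)^2-c(r_k^2+q_k^2)+K\theta_k^2 .
\end{equation}
Lemma \ref{seq}(i) shows that $\{a_k\}$ converges. Summing (\ref{fejer}) then gives $\sum_k(r_k^2+q_k^2)<\infty$. The rest follows because $s^k$, $p^k$ and $r_k$ tend to $0$.

(ii) Write $u^k=u_m^k$ and $g^k=u^k-u^{k+1}\in\gamma_kA(u^{k+1})$. Since $F(y^k)\in A(y^k)$, we have $\ip{\gamma_kF(y^k)-g^k}{y^k-u^{k+1}}\ge0$. So (\ref{key1}), with $u=u^{k+1}\in C$, gives
\[
\ip{d^k-g^k}{y^k-u^{k+1}}\ge-\tfrac14(r_k+\theta_k)^2 .
\]
As $\hat z^k-u^k=(z^{k+1}-u^{k+1})+(d^k-g^k)$, it follows that
\begin{align*}
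\|\hat z^k-u^k\|^2&=\|z^{k+1}-u^{k+1}\|^2+2\ip{d^k-g^k}{y^k-u^{k+1}}\\
&\qquad+2\ip{d^k-g^k}{z^{k+1}-y^k}+\|d^k-g^k\|^2\\
&\ge\|z^{k+1}-u^{k+1}\|^2-\tfrac12(r_k+\theta_k)^2-\|z^{k+1}-y^k\|^2 .
\end{align*}
Thus $\|z^{k+1}-u^{k+1}\|^2\le(\|z^k-u^k\|+\|b^k\|)^2+E_k$, where the numbers $E_k=\frac12(r_k+\theta_k)^2+(q_k+\theta_k)^2$ are summable and independent of $m$. By Lemma \ref{seq}(i),
\[
\chi_m\le\sum_{k\ge m}\|b^k\|+\Big(\sum_{k\ge m}E_k\Big)^{1/2}\to0 .
\]

(iii) Weak lower semicontinuity of the norm gives $\|\bar u_m-\bar u_n\|\le\chi_m+\chi_n$, so $\bar u_m\to\bar u$ for some $\bar u$. For each unit vector $v$ and each $m$,
\[
\limsup_k|\ip{z^k-\bar u}{v}|\le\chi_m+\|\bar u_m-\bar u\|.
\]
In the strong case the same bound holds for $\limsup_k\|z^k-\bar u\|$. Let $m\to\infty$ and use (i). $\Box$

\medskip
\textit{Proof of Theorem \ref{main}.} Every $\gamma=\sigma\rho^m$ larger than $\gamma_k$ was rejected at iteration $k$, and hence
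\begin{equation}\label{rej}
\gamma\|F(w^k)-F(y^k(\gamma))\|>\mu\|w^k-y^k(\gamma)\|.
\end{equation}

(a) By Lemmas \ref{ppa}(i) and \ref{shadow}, the sequences $\{x^k\}$, $\{w^k\}$ and $\{y^k\}$ converge strongly to a common point $\bar x\in C$. Fix $\gamma=\sigma\rho^m$. Since $\gamma_k\to0$, inequality (\ref{rej}) holds for all large $k$. Letting $k\to\infty$ and using Lemma \ref{res}, we obtain
\[
\|F(\bar x)-F(P_C(\bar x-\gamma F(\bar x)))\|\ge\mu R_\gamma(\bar x)/\gamma\ge\mu R_\sigma(\bar x)/\sigma .
\]
The left side tends to $0$ as $m\to\infty$. Hence $R_\sigma(\bar x)=0$, that is, $\bar x\in S$.

(b) Let $u\in C$. By monotonicity and (\ref{key2}),
\[
2\gamma_k\ip{F(u)}{y^k-u}\le\|z^k+b^k-u\|^2-\|z^{k+1}-u\|^2+K\theta_k^2 .
\]
Summation over $k=0,\dots,t$ gives
\begin{equation}\label{gap}
\ip{F(u)}{y_t-u}\le\frac{\|z^0-u\|^2+M(u)}{2\Upsilon_t},
\end{equation}
where
\[
M(u)=\sum_{k=0}^\infty\big(2\|z^k-u\|\|b^k\|+\|b^k\|^2+K\theta_k^2\big)<\infty .
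\]
By (\ref{gap}) and (\ref{minty}), every weak cluster point of the bounded sequence $\{y_t\}\subseteq C$ lies in $S$. We conclude as in Passty \cite{Pas}. Let $x'$ and $x''$ be two such points. Since $\|z^k-x'\|^2-\|z^k-x''\|^2$ converges, so does $\ip{z^k}{x'-x''}$. Then $\ip{y^k}{x'-x''}$ converges, and so does its weighted average $\ip{y_t}{x'-x''}$. Therefore $\ip{x'}{x'-x''}=\ip{x''}{x'-x''}$, and $x'=x''$.

(c) By (a) we may assume that $\sum_k\gamma_k=\infty$. If $F$ is a gradient, extend $f$ by $+\infty$ outside $C$. On $C$ it is a supremum of continuous affine functions, so the extension is convex and lower semicontinuous. Moreover $A\subseteq\partial f$, so $A=\partial f$ by maximality. In both cases Lemma \ref{ppa}(ii) shows that each $\{u_m^k\}_k$ converges weakly to a point of $S$. Since $S$ is closed, Lemma \ref{shadow}(iii) gives the claim.

(d) A uniformly continuous mapping on a bounded convex set is bounded. So there is $N>0$ with $\|F(w^k)\|\le N$ for all $k$. The points $w^k$, the points $y^k(\gamma)$ with $0<\gamma\le\sigma$, and the points $v^k=P_C(w^k-\sigma F(w^k))$ then lie in one bounded subset of $\Theta$. Let $\omega$ be the modulus of continuity of $F$ on that set.

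Fix $\gamma=\sigma\rho^m$. If $\gamma_k\ge\gamma$, Lemma \ref{res} gives
\[
R_\sigma(w^k)/\sigma\le R_{\gamma_k}(w^k)/\gamma_k\le(r_k+\|e_1^k\|)/\gamma .
\]
If $\gamma_k<\gamma$, then $\|w^k-y^k(\gamma)\|\le r_k+\gamma N$, and Lemma \ref{res} with (\ref{rej}) gives
\[
\frac{R_\sigma(w^k)}\sigma\le\frac{\|w^k-y^k(\gamma)\|+\|e_1^k\|}\gamma\le\frac{\omega(r_k+\gamma N)}\mu+\frac{\|e_1^k\|}\gamma .
\]
Hence $\limsup_kR_\sigma(w^k)\le\sigma\omega(2\gamma N)/\mu$. Letting $m\to\infty$, we get $w^k-v^k\to0$. Consequently the vectors
\[
(w^k-v^k)/\sigma-F(w^k)+F(v^k)\in A(v^k)
\]
tend to $0$ strongly. Every weak cluster point of $\{x^k\}$ is one of $\{v^k\}$, and so lies in $A^{-1}(0)=S$. Lemma \ref{shadow}(i) and Opial's lemma finish the proof. $\Box$

\subsection{Convergence rate}

The next theorem extends the rate of \cite[Theorem 3.8]{DGJT} to the larger class of perturbations. The use of a tolerance to adapt to H\"older continuity, and the resulting exponent, are known from universal mirror-prox methods \cite{Sto}.

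\begin{theorem}\label{rate}
Let the assumptions of Theorem \ref{main} hold, and let $D\subseteq C$ be nonempty and bounded. There is a constant $M_D$ with
\[
\sup_{u\in D}\ip{F(u)}{y_t-u}\le M_D/\Upsilon_t\quad\text{for all }t\ge0.
\]
Suppose further that $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ on $\Theta$. If $\nu=1$, the bound is $O(1/t)$. If $0<\nu<1$ and $\delta_k=1/(\sqrt{k+2}\,\log(k+2))$, it is $O(t^{-(1+\nu)/2}(\log t)^{1-\nu})$.
\end{theorem}

\textit{Proof.} The derivation of (\ref{gap}) did not use $\sum_k\gamma_k=\infty$, and the numerator in (\ref{gap}) is bounded on $D$. This proves the first claim. For $h\ge0$ we have $(\mu h)^\nu\delta_k^{1-\nu}\le\mu h+\delta_k$, where $\delta_k^0=1$. So (\ref{LS}) holds whenever $\gamma L\le\mu^\nu\delta_k^{1-\nu}$, and therefore $\gamma_k\ge\min\{\sigma,\rho\mu^\nu\delta_k^{1-\nu}/L\}$. Summing over $k\le t$ gives both rates. $\Box$

\section{Bounded perturbation resilience and strong convergence}\label{sec:bpr}

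An iterative method is called \textit{bounded perturbation resilient} (BPR) if its convergence to a solution survives the replacement of $x^k$ by $x^k+\lambda_kv^k\in\Theta$ before each step, where $\{v^k\}$ is bounded, $\lambda_k\ge0$ and $\sum_k\lambda_k<\infty$ \cite{HGDC}. Superiorization uses this freedom to lower the value of a second objective function.

\subsection{The BPR without Lipschitz continuity}

\begin{theorem}\label{bpr}
Let Conditions \ref{c1}--\ref{c3} hold, and run Algorithm \ref{alg} with $p^k=\lambda_kv^k$, $e_1^k=e_2^k=0$ and $\delta_k=0$. Suppose that $\sum_k\|\lambda_kv^k\|<\infty$, or that $\sum_k\lambda_kv^k$ converges and
\[
\sum_{k=0}^\infty\Big\|\sum_{j\ge k}\lambda_jv^j\Big\|^2<\infty .
\]
Then all conclusions of Theorem \ref{main} hold. In particular, the extragradient method is BPR, with respect to weak convergence, if $F$ is a gradient or is uniformly continuous on bounded subsets of $\Theta$.
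\end{theorem}

\textit{Proof.} Condition \ref{c4} holds with $b^k=p^k$ and $s^k=0$ in the first case, and with $b^k=0$ and $s^k=\sum_{j\ge k}p^j$ in the second. $\Box$

\begin{remark}\rm
The search rule of \cite[Section 4]{DGJT} has the right side $\mu(\|x^k-y^k(\gamma)\|+\|p^k\|)$. Its accepted step satisfies (\ref{LS}) with $\delta_k=2\mu\|p^k\|$, and its rejected steps satisfy (\ref{rej}). The proof of Theorem \ref{main} uses nothing else about the search, so Theorem \ref{bpr} holds for that rule too.
\end{remark}

\subsection{Construction of a strongly convergent method by perturbations}

Fix an anchor $\hat x\in C$. We now perturb in the direction $\hat x-x^k$, which lowers the distance to $\hat x$. For Lipschitz mappings, Halpern steps of this kind were used in \cite{KS}. The comparison with a regularization path goes back to the iterative schemes of Bruck \cite{Bru}; see also Nevanlinna \cite{Nev}. To dispense with uniform continuity, we tie the weight of the anchor to the accepted step sizes. With $\Upsilon_{-1}=0$, put
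\begin{equation}\label{anc}
\eta_k=\frac1{\sqrt{1+\Upsilon_{k-1}}},\qquad\alpha_k=\frac{\gamma_k\eta_k}{1+\gamma_k\eta_k},\qquad p^{k+1}=\alpha_k(\hat x-x^{k+1}),
\end{equation}
and $p^0=0$. If $x^0\in C$, then all $w^k$ lie in $C$, so one may take $\Theta=C$.

\begin{theorem}\label{anchor}
Let Conditions \ref{c1}--\ref{c3} hold. Run Algorithm \ref{alg} with the inner perturbations (\ref{anc}), with errors satisfying (\ref{class}), and with $\sum_k\delta_k^2<\infty$. Then $\{x^k\}$ converges strongly to a solution of (\ref{VI}). The limit is $P_S(\hat x)$ if $\sum_k\gamma_k=\infty$, and this is always the case if $\sum_k\delta_k=\infty$.
\end{theorem}

\textit{Proof.} We use the notation (\ref{not}) with the sequence $\{s^k\}$ from (\ref{class}), so that $\sum_k\theta_k^2<\infty$. Put $\zeta^k=w^k+s^k$. Then
\begin{equation}\label{zeta}
\hat z^k=\zeta^k+b^k,\qquad\zeta^{k+1}=(1-\alpha_k)z^{k+1}+\alpha_k\hat x+\alpha_ks^{k+1}.
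\end{equation}

\textit{Case 1: $\sum_k\gamma_k<\infty$.} Then $\sum_k\alpha_k<\infty$. For $x^*\in S$ and $k\ge1$, relations (\ref{key2}) and (\ref{zeta}) give
\[
\|z^{k+1}-x^*\|^2\le(\|z^k-x^*\|+\beta_k)^2+K\theta_k^2,
\]
where $\beta_k=\|b^k\|+\alpha_{k-1}(\|\hat x-x^*\|+\|s^k\|)$ is summable. By Lemma \ref{seq}(i), $\{x^k\}$ is bounded, and so $\sum_k\|p^k\|<\infty$. Thus Condition \ref{c4} holds with $b^k+p^k$ in place of $b^k$. Theorem \ref{main}(a) gives $x^k\to\bar x\in S$.

For large $k$ the step $\gamma_k/\rho$ was rejected, and both $w^k$ and $y^k(\gamma_k/\rho)$ tend to $\bar x$. Hence
\[
\delta_k\le(\gamma_k/\rho)\|F(w^k)-F(y^k(\gamma_k/\rho))\|=o(\gamma_k).
\]
So Case 1 can occur only if $\sum_k\delta_k<\infty$.

\textit{Case 2: $\sum_k\gamma_k=\infty$.} Put $\tau_k=\gamma_k\eta_k$. Then $\eta_k\downarrow0$, $\tau_k\to0$ and $\alpha_k/\tau_k\to1$. Also $\sum_{k\le t}\tau_k\ge\Upsilon_t/\sqrt{1+\Upsilon_t}$, so $\sum_k\alpha_k=\infty$.

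Let $u^k=J_{1/\eta_k}\hat x$ and $R=\operatorname{dist}(\hat x,S)$. Then $\eta_k(\hat x-u^k)\in A(u^k)$. By (\ref{tikh}), $\|\hat x-u^k\|\le R$ and $u^k\to P_S(\hat x)$. Monotonicity of $A$ at $u^k$ and $u^{k+1}$ gives $\eta_k\|u^k-u^{k+1}\|\le(\eta_k-\eta_{k+1})R$, whence
\begin{equation}\label{path}
\|u^k-u^{k+1}\|\le R\Big(1-\frac{\eta_{k+1}^2}{\eta_k^2}\Big)=\frac{R\gamma_k}{1+\Upsilon_k}\le R\tau_k\eta_k .
\end{equation}
Monotonicity at $y^k$ and $u^k$ gives
\[
\gamma_k\ip{F(y^k)}{y^k-u^k}\ge\tau_k\ip{\hat x-u^k}{y^k-u^k}.
\]
Let $a_k=\|\zeta^k-u^k\|$. Using (\ref{key2}) with $u=u^k$, and $\|z^{k+1}-y^k\|\le q_k+\theta_k$, we obtain
\begin{align*}
&\|z^{k+1}-u^k+\tau_k(\hat x-u^k)\|^2\\
&\quad\le(a_k+\|b^k\|)^2+2\tau_k\ip{\hat x-u^k}{z^{k+1}-y^k}+\tau_k^2R^2-cq_k^2+K\theta_k^2\\
&\quad\le(a_k+\|b^k\|)^2+E_k,
\end{align*}
where $E_k=(2+1/c)R^2\tau_k^2+(K+1)\theta_k^2$. Since $\alpha_k=(1-\alpha_k)\tau_k$, relation (\ref{zeta}) gives
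\[
\zeta^{k+1}-u^k=(1-\alpha_k)\big(z^{k+1}-u^k+\tau_k(\hat x-u^k)\big)+\alpha_ks^{k+1}.
\]
Together with (\ref{path}), this yields
\[
a_{k+1}\le(1-\alpha_k)\big((a_k+\|b^k\|)^2+E_k\big)^{1/2}+\alpha_k\|s^{k+1}\|+R\tau_k\eta_k .
\]
The terms $\tau_k^2$, $\alpha_k\|s^{k+1}\|$ and $\tau_k\eta_k$ are $o(\alpha_k)$, while $\|b^k\|$ and $\theta_k^2$ are summable. By Lemma \ref{seq}(ii), $a_k\to0$. Hence $w^k\to P_S(\hat x)$, and $x^{k+1}=(w^{k+1}-\alpha_k\hat x)/(1-\alpha_k)\to P_S(\hat x)$. $\Box$

\medskip
For example, with $\delta_k=1/(k+1)$ every search terminates, and the iterates converge in norm to the solution nearest to $\hat x$ for every continuous monotone $F$ with $S\neq\emptyset$.

\section{The subgradient extragradient method}\label{sec:seg}

Define
\[
T_k=\{u\in\HH\mid\ip{w^k-\gamma_kF(w^k)+e_1^k-y^k}{u-y^k}\le0\}.
\]
The perturbed subgradient extragradient method is Algorithm \ref{alg} with (\ref{corr}) replaced by
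\begin{equation}\label{seg}
x^{k+1}=P_{T_k}(w^k-\gamma_kF(y^k)+e_2^k).
\end{equation}
Its iterates may leave $C$, so we take $\Theta=\HH$. Monotonicity is still needed only on $C$.

\begin{theorem}
With $\Theta=\HH$, Theorems \ref{main}, \ref{rate}, \ref{bpr} and \ref{anchor} remain true when (\ref{corr}) is replaced by (\ref{seg}).
\end{theorem}

\textit{Proof.} Formula (\ref{corr}) entered the proofs only through (\ref{P1}) and (\ref{P2}). By (\ref{proj}) we have $C\subseteq T_k$, so (\ref{proj}) applied to $T_k$ gives (\ref{P1}). Inequality (\ref{P2}) says that $x^{k+1}\in T_k$. $\Box$

\section{Examples}\label{sec:ex}

In this section $\sigma>0$ and $\rho,\mu\in(0,1)$ are arbitrary, and $p^k=0$, $\delta_k=0$.

\subsection{Sharpness of the conditions on the errors}

\begin{theorem}\label{ex1}
There are a closed convex set $C\subseteq\mathbb R^2$ and a gradient $F$, Lipschitz continuous on $C$ and with $S\ne\emptyset$, that have the following property. Let $x^0\in C$ and $\epsilon_k\ge0$. In each of the cases below, errors of the stated form can be chosen so that Algorithm \ref{alg} gives $\|x^k\|\to\infty$:
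\begin{itemize}
\item[(i)] $\sum_k\epsilon_k^2=\infty$, $\|e_1^k\|\le\epsilon_k$ and $e_2^k=0$;
\item[(ii)] $\sum_k\epsilon_k^2=\infty$, $e_1^k=0$ and $e_2^k=s^k-s^{k+1}$ with $\|s^k\|\le\epsilon_k$;
\item[(iii)] $\sum_k\epsilon_k=\infty$, $e_1^k=0$ and $\|e_2^k\|\le\epsilon_k$.
\end{itemize}
\end{theorem}

\textit{Proof.} Let $C=[1,\infty)\times[-1,1]$ and $\kappa=\mu/(2\sigma)$. On $C$ let $F$ be the gradient of the convex function $\kappa\tau^2/(2\xi)$, that is,
\[
F(\xi,\tau)=\kappa\Big(-\frac{\tau^2}{2\xi^2},\frac\tau\xi\Big).
\]
The points $(\xi,0)\in C$ are solutions. The Hessian is positive semidefinite with trace at most $2\kappa$. So $F$ is $2\kappa$-Lipschitz on $C$, and $\gamma_k=\sigma$ for all $k$. Replacing $\epsilon_k$ by $\min\{\epsilon_k,1\}$, we may assume that $\epsilon_k\le1$.

Write $x^k=(\xi_k,\tau_k)$ and $y^k=(\xi_k',\tau_k')$. In case (iii), the choice $e_2^k=(\epsilon_k,0)$ gives $\xi_{k+1}\ge\xi_k+\epsilon_k$, and we are done. In the other two cases we perturb only the second coordinate, so that
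\[
\xi_k\le\xi_k'\le\xi_k+\frac14,\qquad\xi_{k+1}=\xi_k+\frac\mu4\Big(\frac{\tau_k'}{\xi_k'}\Big)^2 .
\]
Thus $\xi_k\to\infty$ as soon as $\sum_k(\tau_k')^2=\infty$.

For every real $h$, one of the numbers $h\pm\epsilon_k$ has modulus at least $\epsilon_k$, and this remains true after projection onto $[-1,1]$. In case (i), choose the sign in $e_1^k=(0,\pm\epsilon_k)$ so that $|\tau_k'|\ge\epsilon_k$. In case (ii), let $s^0=0$ and choose the sign in $s^{k+1}=(0,\pm\epsilon_{k+1})$ so that $|\tau_{k+1}|\ge\epsilon_{k+1}$. Then $|\tau_k'|=(1-\mu/(2\xi_k))|\tau_k|\ge\epsilon_k/2$ for $k\ge1$. $\Box$

\subsection{Divergence without uniform continuity}

\begin{theorem}\label{ex2}
There are a separable Hilbert space $\HH$, a monotone mapping $F:\HH\to\HH$ whose only zero is $0$, and a point $x^0$, such that for $C=\HH$ the weak cluster points of the sequence generated by (\ref{EG})--(\ref{LS0}) form a circle of positive radius centered at $0$. The mapping $F$ can be chosen of class $C^\infty$. Alternatively, it can be chosen as the sum of a bounded linear skew operator and a bounded, locally Lipschitz mapping.
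\end{theorem}

By Theorem \ref{main}, the steps in such an example must satisfy $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. With such steps the method fails to damp a plane rotation. We couple the rotation with an infinite-dimensional component, which forces the search to select these steps.

Regard $\mathcal L=L^2([0,1];\mathbb C)$ as a real Hilbert space with $\ip fg=\operatorname{Re}\int_0^1f\bar g\,d\lambda$. Given a sequence $\{\gamma_k\}$, put $t_k=\sum_{j<k}\gamma_j$ and define polynomials in $\lambda$ by
\begin{equation}\label{orbit}
f_0=1,\qquad g_k=(1+i\gamma_k\lambda)f_k,\qquad f_{k+1}=(1+i\gamma_k\lambda-\gamma_k^2\lambda^2)f_k .
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{sep}
There are $\gamma_k\in\{\sigma,\sigma\rho,\sigma\rho^2,\dots\}$ with $\gamma_k\le\mu$, $\gamma_k\to0$ and $t_k\to\infty$, such that the following hold.
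\begin{itemize}
\item[(i)] $|f_k|\le1$ on $[0,1]$, and $e^{-it_k\lambda}f_k$ converges uniformly on $[0,1]$ to a function $\varphi$ without zeros.
\item[(ii)] There are $a^k\in\mathcal L$ with $\|a^k\|\le2$ and $a^k\rightharpoonup0$, and numbers $\beta_k\ge1$ and $\kappa_k>0$, such that the affine functions $\ell_k(f)=\ip f{a^k}-\beta_k$ satisfy
\begin{gather}
\ell_k(f_j)\le0,\quad\ell_k(g_j)\le0\quad\text{for all }j,k,\label{sep1}\\
\ell_k((1+i\gamma\lambda)f_k)\ge\kappa_k\quad\text{for all }k\text{ and all }\gamma\ge\gamma_k/\rho.\label{sep2}
\end{gather}
\end{itemize}
\end{lemma}

\textit{Proof of Theorem \ref{ex2}.} Fix $f\in\mathcal L$. For all large $k$ we have $\ip f{a^k}<1/2$, so $\ell_k<0$ on the ball of radius $1/4$ about $f$. Thus, locally, only finitely many $\ell_k$ take positive values.

We need functions $\pi_k:\mathcal L\to[0,1]$ with three properties:
\begin{itemize}
\item[(1)] $\pi_k(f)=0$ if $\ell_k(f)\le0$;
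\item[(2)] $\sum_j\pi_j(f)\ge1$ if $\ell_k(f)\ge\kappa_k$ for some $k$;
\item[(3)] $\sum_k(\pi_k(f)-\pi_k(g))(\ell_k(f)-\ell_k(g))\ge0$ for all $f,g$.
\end{itemize}
The first choice is $\pi_k=\psi(\ell_k/\kappa_k)$, where $\psi$ is a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The three properties are then clear.

The second choice is to let $(\pi_k(f))_k$ be the maximizer of
\[
\sum_k\big(\pi_k\ell_k(f)-\tfrac12\kappa_k\pi_k^2\big)\quad\text{subject to}\quad\pi_k\ge0,\quad\sum_k\pi_k\le1
\]
among finitely supported sequences. A positive coordinate with $\ell_k(f)\le0$ only lowers the objective, which gives (1). Locally, therefore, the maximizer is the projection of a finite vector $(\ell_k(f)/\kappa_k)_k$ onto a simplex in a weighted Euclidean norm. Hence it exists, is unique, and is locally Lipschitz in $f$. If $\sum_j\pi_j(f)<1$, then $\pi_k(f)=\max\{\ell_k(f),0\}/\kappa_k<1$ for all $k$, which gives (2). Comparing the objective values of $\pi(f)$ and $\pi(g)$ in the two problems, and adding, gives (3).

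With either choice, let $M=2(1+\sigma)^2$ and
\[
G(f)=M\sum_k\pi_k(f)a^k .
\]
The sum is locally finite, and $G$ is monotone by (3). With the first choice $G$ is of class $C^\infty$. With the second it is locally Lipschitz and $\|G\|\le2M$. By (1) and $\beta_k\ge1$,
\begin{equation}\label{Gf}
\ip{G(f)}f\ge M\sum_k\pi_k(f).
\end{equation}

On the real Hilbert space $\HH=\mathbb C\times\mathcal L$ define
\[
F_0(\zeta,f)=(-i\zeta,-i\lambda f),\qquad F(\zeta,f)=F_0(\zeta,f)+(0,G(f)).
\]
The operator $F_0$ is skew and has norm $1$, so $F$ is monotone. We have $F(0)=0$ by (1). Conversely, $F(\zeta,f)=0$ implies $\zeta=0$ and $\ip{G(f)}f=0$. Then $G(f)=0$ by (\ref{Gf}), and hence $f=0$.

Start at $x^0=(1,f_0)$. We show by induction that $x^k=(f_k(1),f_k)$ and that the search selects the step $\gamma_k$ of Lemma \ref{sep}. Suppose that $x^k$ has this form. Then $\|x^k\|\le\sqrt2$, and $F(x^k)=F_0(x^k)$ by (\ref{sep1}) and (1). The trial point $y=x^k-\gamma F(x^k)$ satisfies $\|x^k-y\|\le\sqrt2\gamma$, and its second component is $f=(1+i\gamma\lambda)f_k$.

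A trial step $\gamma>\gamma_k$ lies in $[\gamma_k/\rho,\sigma]$. By (\ref{sep2}), (2) and (\ref{Gf}), we have $\|G(f)\|\ge M/\|f\|\ge2(1+\sigma)$. Therefore
\[
\gamma\|F(x^k)-F(y)\|\ge\gamma\big(2(1+\sigma)-\sqrt2\sigma\big)>\sqrt2\gamma\ge\mu\|x^k-y\|,
\]
and $\gamma$ is rejected. For $\gamma=\gamma_k$ we have $f=g_k$ and $G(g_k)=0$. Since $\|F_0\|=1$ and $\gamma_k\le\mu$, this step is accepted. By (\ref{orbit}),
\[
x^{k+1}=x^k-\gamma_kF_0(y)=(f_{k+1}(1),f_{k+1}),
\]
which completes the induction.

By Lemma \ref{sep}(i) and the Riemann--Lebesgue lemma, $f_k\rightharpoonup0$. Moreover $f_k(1)-e^{it_k}\varphi(1)\to0$. Since $t_k\to\infty$ and $t_{k+1}-t_k\to0$, the weak cluster points of $\{x^k\}$ are exactly the points $(\zeta,0)$ with $|\zeta|=|\varphi(1)|>0$. $\Box$

\begin{remark}\rm
For $C=\HH$, the extragradient method, the subgradient extragradient method and Tseng's method \cite{Tse} coincide. So Theorem \ref{ex2} applies to all three. Replacing $F$ by $\epsilon F(\cdot/\epsilon)$ and $x^0$ by $\epsilon x^0$ leaves the step sizes unchanged. With the second choice of $G$, divergence therefore occurs for mappings that are arbitrarily close, uniformly on $\HH$, to a bounded linear skew operator.
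\end{remark}

\section*{Appendix}

\textit{Proof of Lemma \ref{sep}.} Let $\{\gamma_k\}$ consist of consecutive blocks indexed by $n=n_0,n_0+1,\dots$, where block $n$ has $\lceil1/(\sigma\rho^n)\rceil$ terms equal to $\sigma\rho^n$. The sequence decreases to $0$, and each block has sum at least $1$. Both $\gamma_0$ and $\Gamma=\sum_k\gamma_k^2$ tend to $0$ as $n_0\to\infty$. We take $n_0$ so large that
\[
\gamma_0\le\min\{\mu,\tfrac12\},\qquad e^\Gamma-1+2\Gamma\le1-\sin1,\qquad\frac{\sqrt2\gamma_0}\rho+2\Gamma\le\frac\pi2-1,
\]
and we enlarge it once more in Step 2. For $0\le u\le1/2$ we use the elementary bounds
\begin{equation}
\begin{aligned}
e^{-u^2/2}&\le|1+iu-u^2|\le1,&\qquad u&\le\arg(1+iu-u^2)\le u+u^2,\\
1&\le|1+iu|\le e^{u^2/2},& u-u^2&\le\arg(1+iu)\le u .
\end{aligned}\tag{A.1}
\end{equation}
The first line follows from $|1+iu-u^2|^2=1-u^2+u^4$ and $\tan u\le u/(1-u^2)\le u+u^2$.

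\medskip\noindent\textbf{Step 1.} By (A.1), the principal logarithm of $e^{-iu}(1+iu-u^2)$ has modulus at most $2u^2$. Since $\Gamma<\infty$, the products $e^{-it_k\lambda}f_k$ converge uniformly. Also $e^{-\Gamma/2}\le|f_k|\le1$. This proves (i).

For each $k$ put $h=\gamma_k/\rho$ and $\tau=h\sqrt{2-\rho^2}$, so that $\tau>h$ and $2h^2-\tau^2=\gamma_k^2$. Define
\[
a^k=\frac{e^{i\tau\lambda}}{\overline{f_k}},\qquad\beta_k=\int_0^1e^{\gamma_k^2\lambda^2/2}\,d\lambda\ge1 .
\]
Then $\|a^k\|\le e^{\Gamma/2}\le2$. Moreover $a^k-e^{it_k\lambda}/\bar\varphi\to0$ uniformly, so $a^k\rightharpoonup0$ by the Riemann--Lebesgue lemma. For every $f\in\mathcal L$,
\[
\ip f{a^k}=\operatorname{Re}\int_0^1\frac f{f_k}\,e^{-i\tau\lambda}\,d\lambda .
\]

\medskip\noindent\textbf{Step 2.} We prove (\ref{sep2}). The quantity
\[
\ell_k((1+i\gamma\lambda)f_k)=\int_0^1(\cos\tau\lambda+\gamma\lambda\sin\tau\lambda)\,d\lambda-\beta_k
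\]
increases with $\gamma$. Let $\kappa_k$ be its value at $\gamma=h$. Taylor expansion gives
\[
\kappa_k=\frac{2h\tau-\tau^2}6-\frac{2h^2-\tau^2}6+O(h^4)=\frac{\sqrt{2-\rho^2}-1}3\,h^2+O(h^4),
\]
with an absolute implied constant. Since $h\le\gamma_0/\rho$, all $\kappa_k$ are positive if $n_0$ is large enough.

\medskip\noindent\textbf{Step 3.} We prove (\ref{sep1}). Let $f\in\{f_j,g_j\}$. If $j\ge k$, then (A.1) gives $|f/f_k|\le e^{\gamma_k^2\lambda^2/2}$, so $\ip f{a^k}\le\beta_k$.

Let $j<k$. Put $\Delta=t_k-t_j$ if $f=f_j$, and $\Delta=t_k-t_{j+1}$ if $f=g_j$. By (A.1) and the monotonicity of the steps, we can write $(f/f_k)e^{-i\tau\lambda}=e^{U-iV}$ with real functions $U,V$ satisfying
\begin{gather*}
0\le U\le\min\{\Gamma,\ (2\gamma_j^2+\gamma_j\Delta)\lambda^2/2\},\\
(\tau+\Delta)\lambda\le V\le(\tau+\Delta)\lambda+2\Gamma .
\end{gather*}

If $\Delta\ge1$, we use $|e^{U-iV}-e^{-i(\tau+\Delta)\lambda}|\le e^\Gamma-1+2\Gamma$. Since $(\sin X)/X\le\sin1$ for $X\ge1$,
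\[
\ip f{a^k}\le\frac{\sin(\tau+\Delta)}{\tau+\Delta}+e^\Gamma-1+2\Gamma\le1\le\beta_k .
\]

If $\Delta<1$, then no complete block lies strictly between $j$ and $k$, so $\gamma_j\le h$. Also $0\le V\le\pi/2$, and hence $\cos V\le e^{-V^2/2}$. Using $\tau>h$, we get
\[
e^U\cos V\le\exp\Big(\big(2h^2+h\Delta-(\tau+\Delta)^2\big)\frac{\lambda^2}2\Big)\le\exp\Big((2h^2-\tau^2)\frac{\lambda^2}2\Big)=e^{\gamma_k^2\lambda^2/2}.
\]
Integration gives $\ip f{a^k}\le\beta_k$. $\Box$

\section*{Conclusions}

For the extragradient and subgradient extragradient methods with Armijo-like search, monotonicity and continuity suffice to recover a solution in any Hilbert space. The solution is the limit of the iterates or of their averages, and with anchoring it is the strong limit of the iterates. Weak convergence of the plain iterates needs more: it holds for gradients and under uniform continuity on bounded sets, and it can fail for $C^\infty$ mappings. All the positive results tolerate the nonsummable errors (\ref{class}), whose three size conditions are best possible for the extragradient method.

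\end{document}
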